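# When Must Subsequence Time-Series Clustering Produce Sine Waves?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-means centers of the sliding windows of a time series tend to be sine waves, and the accepted explanation is that one frequency dominates the power spectrum. We determine how much dominance is needed. The threshold is a power ratio of $\pi^2/8$ for two clusters and $4\pi^2/27$ for three. Above it, the dominant sine wave makes up a definite part of the optimal centers, for every series and every window size. Arbitrarily close below it, the optimal centers can be almost free of every frequency, and it is NP-hard to distinguish such series from those whose centers are almost pure sine waves.

## 1 Introduction

Subsequence time-series clustering (STSC) applies $k$-means to all windows of length $w$ of a series of length $n$. Keogh et al. [8] found that the resulting centers usually look like sine waves, whatever patterns the series contains.

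Idé [7] explained this *sinusoid effect* by relaxing $k$-means to the eigenproblem of a density matrix. For $w=n$ the eigenvectors are sinusoids for every input, and the frequency of largest power comes first. His account predicts sinusoidal centers whenever one frequency is dominant, and his experiments with $k=2$ and $k=3$ agree with it. It does not say how large the lead of that frequency must be for the unrelaxed problem, or what happens when the lead is small.

We answer both questions for these two values of $k$. Define

$$\tau_k=\frac k\pi\sin\frac\pi k,\qquad r_k=\frac{k-1}{2\tau_k^2};\qquad r_2=\frac{\pi^2}{8}\approx1.234,\quad r_3=\frac{4\pi^2}{27}\approx1.462 .$$

A frequency that leads by a factor larger than $r_k$ always appears in the optimal centers. This is the easy half. Our main result is that any smaller factor makes the outcome NP-hard to predict, even under the promise that the centers are either almost pure sine waves or almost orthogonal to every Fourier mode.

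The closest rigorous work we know is by Alexeev et al. [1]. They prove a sinusoid effect for spectral clustering with $k=3$, when a sine wave is large compared with the total energy of the remainder. Kohayakawa et al. [9] show that large eigenvalues of abelian Cayley graphs are witnessed by subsets, which is a qualitative relative of our easy half. On the computational side, 2-means is NP-hard for general point sets [2], and positive semidefinite forms are hard to maximize approximately over sign vectors [4]. Those reductions do not produce the translates of a single vector. Codenotti et al. [5] embed graphs into circulants through sets with distinct sums, to prove hardness of clique and coloring. We borrow that device for one step.

Section 2 states the results, and Section 3 collects tools. Section 4 treats dominance above the threshold. Sections 5 and 6 hide a satisfiability problem in a power spectrum. Section 7 lets that spectrum compete with a sine wave, and Section 8 concludes.

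## 2 Measuring the Sinusoid Effect

As in [7], we use the periodic boundary condition. A series is a function $x:\mathbb Z_n\to\mathbb R$ with mean $\bar x$ and windows $s_p=(x_p,\dots,x_{p+w-1})$. The symbol $\mathbb E$ denotes an average, and all norms are root mean squares.

A *clustering* partitions $\mathbb Z_n$ into at most $k$ nonempty sets $C_j$, with densities $\mu_j$ and centers $m^{(j)}=\mathbb E_{p\in C_j}s_p$. Its sum-of-squares error is $nw(\operatorname{Var}x-V)$, where

$$V=\sum_j\mu_j\|m^{(j)}-\bar x\|^2$$

is the explained variance. We call a clustering *$\varepsilon$-optimal* if $V\ge(1-\varepsilon)V_{\max}$. The $0$-optimal clusterings are exactly the $k$-means optima. We measure accuracy by $V$ because the error itself, which admits an approximation scheme for fixed $k$ [10], can be swamped by the constant $\operatorname{Var}x$.

For $q\neq0$, let $\Pi_q$ be the orthogonal projection of $\mathbb R^w$ onto the sinusoids of wave number $f_q=2\pi q/n$. The *share* of $q$ in the centers is

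$$\frac1V\sum_j\mu_j\|\Pi_q(m^{(j)}-\bar x)\|^2\in[0,1].$$

The *power* of $q$ is $P_x(q)=|\mathbb E_t\,x_te^{-if_qt}|^2$. For $2q\ne0$, remove the frequencies $0$ and $\pm q$ from $x$, and let $y_p$ be the windows of the remainder. Let $\lambda$ be the largest eigenvalue of its normalized density matrix $w^{-1}\mathbb E_p\,y_py_p^{\mathrm T}$. The *dominance* of $q$ is $P_x(q)/\lambda$. For $w=n$, this is the ratio of $P_x(q)$ to the largest power outside $\{0,\pm q\}$.

We will establish the following two claims, as Theorems 1 and 5.

**Claim 1** *For all $w$ and $k\ge2$, a frequency of dominance $r>r_k$ has share at least $1-r_k/r$ in every optimal clustering.*

**Claim 2** *Let $k\in\{2,3\}$ and $0<\eta<1/2$. Given a series with $w=n$ and a frequency of dominance at least $r_k-\eta$, it is NP-hard to distinguish two cases: in every optimal clustering that frequency has share at least $1-\eta$, or in every optimal clustering all frequencies have share at most $\eta$.*

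The idea behind Claim 2 is a competition. With the other powers at most 1, a sine wave of power $r_k$ offers explained variance about $k-1$. The rest of the spectrum offers at most $k-1$, and we arrange that it comes close only when a given formula is satisfiable. We then prove that no compromise between the two is competitive.

## 3 Preliminaries

### 3.1 Fourier representation

We work on groups $G=\prod_i\mathbb Z_{n_i}$ with characters $\chi_q$. Put $\langle f,g\rangle=\mathbb E\,\bar fg$ and $\hat f(q)=\langle\chi_q,f\rangle$. A *multiplier* $T$ acts by $\widehat{Tf}(q)=T(q)\hat f(q)$. If $|f|\equiv1$, then $|\hat f|^2$ is a probability distribution, the *spectral law* of $f$.

Every translation-invariant real quadratic form on real functions equals $\langle f,Qf\rangle$ for a real even multiplier $Q$. It is therefore also invariant under $f(g)\mapsto f(-g)$.

If the $n_i$ are distinct primes, $G$ is cyclic, so a function on $G$ is a time series. For $w=n$, Parseval's identity gives

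$$V=\sum_{q\ne0}P_x(q)W(q),\qquad W(q)=\sum_j\frac{|\hat 1_{C_j}(q)|^2}{\mu_j}. \tag{1}$$

The share of $q$ is the fraction of this sum that comes from $\{q,-q\}$. Also, $\sum_{q\ne0}W(q)=\sum_j(1-\mu_j)$ is the number of clusters minus one.

### 3.2 Two elementary estimates

Call a multiplier $P\ge0$ *$s$-limited* if

$$\langle f,Pf\rangle\le s\,\mu(1-\mu),\qquad \mu=\mathbb Ef, \tag{2}$$

for every indicator function $f$. Then (2) holds for all $f:G\to[0,1]$. Indeed, $f=\int_0^11_{\{f>t\}}\,dt$, the left side of (2) is convex, and the right side is concave. By averaging over fibers, $P$ remains $s$-limited when regarded as a multiplier on $G\times G'$ that ignores the second frequency.

Among subsets $B\subseteq\mathbb Z_m$ of density $b$, an arc maximizes $|\hat1_B(1)|$, because the roots of unity with the largest projections on a given direction form an arc. Together with a standard bound on the sine, this gives

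$$|\hat 1_B(1)|\le\frac{\sin\pi b}{m\sin(\pi/m)},\qquad \sin\pi b\le4b(1-b). \tag{3}$$

### 3.3 Constraint systems

From now on, a *constant* is a number that does not depend on the input formula.

We use the PCP theorem with Dinur's preprocessing lemma [6]. It converts a 3-CNF formula $F$, in polynomial time, into binary constraints over a constant alphabet $L$ on a regular multigraph of constant degree and constant positive edge expansion. If $F$ is satisfiable, so are the constraints. Otherwise every labeling violates a constant positive fraction of them.

Take the vertex set to be $\mathbb Z_N$, and split the adjacency matrix into permutations $\pi_2,\dots,\pi_d$. Let $R_{c,v}\subseteq L^2$ be the constraint from $v$ to $\pi_cv$. Add $\pi_1=\mathrm{id}$ with equality constraints. We call $(c,v)$ an *edge*. For some constant $\delta_1>0$, at least $\delta_1\min(|U|,N-|U|)$ edges leave each vertex set $U$. If $F$ is unsatisfiable, every labeling also violates at least $\delta_1N$ edges.

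We need a version for partial labelings $\ell:U\to L$ and $\ell':U'\to L$. They *satisfy* $(c,v)$ if $v\in U$, $\pi_cv\in U'$ and $(\ell(v),\ell'(\pi_cv))\in R_{c,v}$. There is a constant $\delta_0>0$ such that, for unsatisfiable $F$,

$$\#\{\text{satisfied edges}\}\le(d-\delta_0)\,\frac{|U|+|U'|}{2}. \tag{4}$$

To see this, put $a=(|U|+|U'|)/2$ and suppose (4) fails. Each $c$ contributes at most $a$ satisfied edges, so each contributes more than $(1-\delta_0)a$. Taking $c=1$, the set $U_0$ on which $\ell$ and $\ell'$ agree has $|U\setminus U_0|+|U'\setminus U_0|<2\delta_0a$. Thus, for each $c$, more than $(1-3\delta_0)|U_0|$ satisfied edges have both ends in $U_0$.

So fewer than $3d\delta_0|U_0|$ edges starting in $U_0$ leave it or are violated. If $3d\delta_0<\delta_1$, expansion gives $N-|U_0|<3d\delta_0N/\delta_1$. Any extension of $\ell|_{U_0}$ then violates fewer than $3d\delta_0(1+d/\delta_1)N$ edges. This is impossible for small $\delta_0$.

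## 4 Sine Waves above the Threshold

Let $w$ and $k\ge2$ be arbitrary, and let $2q\neq0$. The component of $x$ at $\pm q$ is $A\cos(f_qt+\psi)$, with $A^2=4P_x(q)$.

We first bound $V_{\max}$ from below by rounding phases, a familiar source of the constant $\tau_k$ (compare [12]). Choose $\phi$ uniformly in $[0,2\pi)$, and round $f_qp+\psi$ to the nearest point of $\phi+(2\pi/k)\mathbb Z$. For each $p$, the rounding error $\xi_p$ is uniform on $[-\pi/k,\pi/k]$, so $\mathbb E_\phi e^{i\xi_p}=\tau_k$. The vectors

$$c_p(l)=\tau_kA\cos(f_q(p+l)+\psi+\xi_p),\qquad 0\le l<w,$$

take at most $k$ values. Group the windows by these values. Using $\bar x+c_p$ in place of the centroids can only increase the error, so

$$V_{\max}\ge\mathbb E_\phi\mathbb E_p\big[2\langle s_p-\bar x,c_p\rangle-\|c_p\|^2\big]=\tau_k^2A^2-\tfrac12\tau_k^2A^2=\frac{k-1}{r_k}P_x(q). \tag{5}$$

Next, the map $Yf=\mathbb E_pf(p)y_p$ has squared operator norm $\lambda$ and annihilates constants. In any clustering, $m^{(j)}-\bar x$ is a sinusoid of wave number $f_q$ plus $Y(1_{C_j}-\mu_j)/\mu_j$. Hence

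$$\sum_j\mu_j\|(1-\Pi_q)(m^{(j)}-\bar x)\|^2\le\lambda\sum_j(1-\mu_j)\le(k-1)\lambda .$$

Comparing this with (5) proves Claim 1.

**Theorem 1** *For every series, every $w\le n$ and every $k\ge2$, a frequency of dominance $r$ has share at least $1-r_k/((1-\varepsilon)r)$ in every $\varepsilon$-optimal clustering.*

## 5 Hiding a Formula in a Translation-Invariant Form

A translation-invariant objective cannot tell which position stands for which vertex. We let each position announce a vertex and a label through its frequencies in auxiliary coordinates. These frequencies then determine which other positions it is compared with. All groups below have polynomial order and a constant number of cyclic factors.

### 5.1 A translation-invariant test

Put $M=N|L|^2$, and identify $\mathbb Z_M$ in any way with the set of triples $\kappa=(v,a,b)\in\mathbb Z_N\times L^2$. Let $E_c$ consist of the triples with $(a,b)\in R_{c,v}$. As a member of $E_c$, such a triple has *tail* $(v,a)$, *head* $(\pi_cv,b)$ and *step* $h_c(\kappa)=\pi_cv-v$.

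Let $G=\mathbb Z_N\times\mathbb Z_M^d$, with points $(p,y_1,\dots,y_d)$ and frequencies $(\xi,\kappa_1,\dots,\kappa_d)$. We define multipliers that vanish except in the following cases.

- For $1\le c\le d$, $T_c=e^{2\pi i\xi h_c(\kappa_c)/N}$ if $\kappa_c\in E_c$ and all other $\kappa_i$ are zero.
- $T=1$ if $\kappa_c\in E_c$ for all $c$ and the $d$ tails coincide.
- $T'=1$ if $\kappa_c\in E_c$ for all $c$ and the $d$ heads coincide.

For functions $u_0,\dots,u_d,u'_0,\dots,u'_d$ of modulus one on $G$, set

$$\Phi=\operatorname{Re}\Big[\sum_{c=1}^d\langle u_c,T_cu_c'\rangle+\langle u_1\cdots u_d,Tu_0'\rangle+\langle u_0,T'(u_1'\cdots u_d')\rangle\Big].$$

Each of the $d+2$ terms is at most 1.

Suppose $\ell$ satisfies all constraints. For $c\geq1$, take $u_c(p,y)=e^{2\pi i\kappa y_c/M}$ with $\kappa=(p,\ell(p),\ell(\pi_cp))$, and $u'_c(p,y)=u_c(\pi_c^{-1}p,y)$. Take $u_0'=u_1\cdots u_d$ and $u_0=u_1'\cdots u_d'$. Then $\Phi=d+2$.

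Now let $F$ be unsatisfiable. We show that $\Phi\le d+2-\delta$ for a small constant $\delta>0$. Suppose otherwise, so that every term exceeds $1-\delta$.

Let $\tilde u_c$ be the average of $u_c$ over all $y_i$ with $i\ne c$, and let $a_c(p,\kappa)$ be its Fourier coefficients in $y_c$. Define the primed objects likewise. Then $\sum_\kappa|a_c(p,\kappa)|^2\le1$, and

$$\langle u_c,T_cu'_c\rangle=\mathbb E_p\sum_{\kappa\in E_c}\overline{a_c(p,\kappa)}\,a'_c(p+h_c(\kappa),\kappa). \tag{6}$$

In particular $\|\tilde u_c\|>1-\delta$, so $\|u_c-\tilde u_c\|^2\le2\delta$. All factors are bounded by 1, so $\|T(\tilde u_1\cdots\tilde u_d)\|\ge1-\delta-d\sqrt{2\delta}$.

Let $\nu_c(p,\alpha)$ be the sum of $|a_c(p,\kappa)|^2$ over the $\kappa\in E_c$ with tail $\alpha$. The last bound says that

$$\Delta(p)=1-\sum_\alpha\prod_{c=1}^d\nu_c(p,\alpha)\ \ge 0$$

has mean $O(\sqrt\delta)$. Choose $\alpha(p)$ to maximize $\nu_1(p,\cdot)$. Since $\sum_\alpha\nu_2(p,\alpha)\le1$, we have $\nu_1(p,\alpha(p))\ge1-\Delta(p)$. The other values of $\alpha$ thus contribute at most $\Delta(p)$ to the displayed sum. Therefore $\nu_c(p,\alpha(p))\ge1-2\Delta(p)$ for every $c$. The same argument with heads gives $\alpha'(p)$.

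In (6), keep only the terms with tail $\alpha(p)$ and head $\alpha'(p+h_c(\kappa))$. By Cauchy–Schwarz, this changes (6) by $O(\delta^{1/4})$. For each $(c,p)$ at most one term survives, and its modulus is at most 1. So at least $(1-O(\delta^{1/4}))dN$ pairs $(c,p)$ have a surviving term.

For each offset $o\in\mathbb Z_N$, define a partial labeling by $\ell_o(v)=a$ whenever $\alpha(o+v)=(v,a)$. Define $\ell'_o$ from $\alpha'$ in the same way. The domains of the $\ell_o$ have total size $N$, as do those of the $\ell_o'$. A surviving pair $(c,p)$ with $\alpha(p)=(v,a)$ gives an edge $(c,v)$ satisfied by $\ell_o,\ell_o'$, where $o=p-v$. Summing (4) over $o$ bounds the number of surviving pairs by $(d-\delta_0)N$. This is a contradiction for small $\delta$.

Finally, restrict all values to roots of unity of a large constant order. For satisfiable $F$ we can still reach $\Phi\ge d+2-\delta/2$. The two tuples of functions are now maps $X:G\to\Sigma$ and $X':G\to\Sigma'$ into disjoint alphabets of constant size, and

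$$\Phi=\operatorname{Re}\sum_{a\in\Sigma,\;a'\in\Sigma'}\langle1_{\{X=a\}},T_{aa'}1_{\{X'=a'\}}\rangle$$

for multipliers with $|T_{aa'}|\le d+2$.

### 5.2 Encoding symbols by kinks

We next encode $X$ and $X'$ in a single sign function. Let $\Gamma=\mathbb Z_2\times\mathbb Z_m$. Identify the symbols of $\Sigma$ with points $(0,4^i)$ and those of $\Sigma'$ with points $(1,4^i)$, using a different exponent for each symbol. Take $m$ to be an odd constant larger than three times the largest power used. A sum of three elements of $\Omega=\Sigma\cup\Sigma'$ then determines its summands.

It follows that each nonzero element of $\Omega-\Omega$ has a unique representation as a difference. Moreover, for nonempty $Z\subseteq\Gamma$,

$$Z-Z\subseteq\Omega-\Omega\quad\Longrightarrow\quad Z\text{ lies in a translate of }\Omega\text{ or of }-\Omega. \tag{7}$$

To check (7), assume $0\in Z$. If $a-a'$ and $b-b'$ are distinct nonzero elements of $Z$, then $a+b'+c'=a'+b+c$ for some $c,c'\in\Omega$. Comparing summands forces $a=b$ or $a'=b'$. Ordered pairs that pairwise share an entry in this way have a common first entry or a common second entry, which proves (7).

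For $\sigma:G\times\Gamma\to\{\pm1\}$, put

$$D(g,t)=\tfrac12\big(\sigma(g,t)+\sigma(g,t+(0,1))\big),\qquad \bar D(t)=\mathbb E_gD(g,t).$$

A site with $D\ne0$ is a *kink*, and $D$ is its sign. Over each $g$ lie two odd cycles, and each has at least one kink. Any choice of exactly one signed kink per cycle is realized by some $\sigma$. Define

$$A_1=\mathbb E_g\sum_tD(g,t)^2-2,\qquad A_2=4-\sum_{t-t'\in\Omega-\Omega}\bar D(t)\bar D(t'),$$

$$B=\operatorname{Re}\sum_{t\in\Gamma}\ \sum_{a\in\Sigma,\;a'\in\Sigma'}\langle D(\cdot,t+a),T_{aa'}D(\cdot,t+a')\rangle .$$

The term $A_2$ is a clique penalty in the style of Motzkin and Straus [11].

Since $\langle\sigma,\sigma\rangle=1$, all three expressions are translation-invariant quadratic forms in $\sigma$, with multipliers bounded by a constant. Altering $\sigma$ over a fraction $\rho$ of the points $g$ therefore changes them by $O(\sqrt\rho)$.

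Suppose each cycle has one kink, and all kinks are positive and lie in $\Omega$. They then define maps $X,X'$, and every pair of maps arises in this way. In this situation $A_1=A_2=0$. By uniqueness of differences only $t=0$ contributes to $B$, so $B=\Phi$.

For unsatisfiable $F$, we claim that

$$A_1=0\quad\Longrightarrow\quad A_2\ge0\ \text{ and }\ B\le d+2-\delta+O(A_2^{1/4}). \tag{8}$$

Let $\nu(t,e)$ be the fraction of $g$ with $D(g,t)=e$, for $e=\pm1$. These numbers sum to 1 on each cycle, so

$$A_2=\sum_{t,e,t',e'}\nu(t,e)\nu(t',e')\big(1-ee'\,1_{\{t-t'\in\Omega-\Omega\}}\big)\ge0 .$$

Call $(t,e)$ heavy if $\nu(t,e)>\sqrt{A_2}$. Heavy signed sites have equal signs, and their differences lie in $\Omega-\Omega$. We may assume $\sqrt{A_2}<1/(2m)$, since otherwise (8) follows from the boundedness of $B$. Each cycle then has a heavy site.

Replace every other kink by a heavy one on the same cycle. This alters a fraction at most $4m\sqrt{A_2}$ of the points $g$. By (7), after a translation and possibly a reflection and a sign change, all kinks are positive and lie in $\Omega$. These symmetries preserve $B$, so (8) follows from Section 5.1.

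By (8), a large constant $K_2$ ensures $B-K_2A_2\le d+2-15\delta/16$ whenever $A_1=0$. An arbitrary $\sigma$ has $A_1\ge0$ and can be brought to $A_1=0$ by altering a fraction at most $A_1$ of the points $g$. A still larger constant $K_1$ therefore gives

$$B-K_2A_2-K_1A_1\le d+2-7\delta/8\qquad\text{for all }\sigma .$$

For satisfiable $F$, the same expression reaches $d+2-\delta/2$.

Subtract the midpoint of these two bounds, rescale, and round the multiplier to rationals with a sufficiently large constant denominator. We obtain an even real multiplier $Q_0$ on $G_0=G\times\Gamma$, with $|Q_0|\le1$, and a rational constant $\gamma_0\in(0,1)$. The maximum of $\langle\sigma,Q_0\sigma\rangle$ over sign functions is at least $\gamma_0$ if $F$ is satisfiable, and at most $-\gamma_0$ otherwise.

### 5.3 Sets of arbitrary density

Clusters may be very small, and (1) ignores the zero frequency. We handle both points by a penalized form of folding [3]. On $G_1=G_0\times\mathbb Z_2$, put

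$$Q(q,1)=Q_0(q),\qquad Q(0,0)=0,\qquad Q(q,0)=-4/\gamma_0^2\quad(q\ne0).$$

Write a sign function as $\sigma(g,a)=e(g)+(-1)^ao(g)$. Here $e,o$ take values in $\{0,\pm1\}$ and have complementary supports. With $t=\|o\|^2$ we have $\operatorname{Var}e\ge t(1-t)$, so

$$\langle\sigma,Q\sigma\rangle\le\langle o,Q_0o\rangle-4t(1-t)/\gamma_0^2 .$$

Let $F$ be unsatisfiable. If $1-t\ge\gamma_0^2/4$, the right side is nonpositive because $\langle o,Q_0o\rangle\le t$. Otherwise, comparison with the sign function $e+o$ gives $\langle o,Q_0o\rangle\le-\gamma_0+2\sqrt{1-t}\le0$.

If $F$ is satisfiable, a function with $e=0$ reaches $\gamma_0$. Substituting $\sigma=2\cdot1_A-1$ and rescaling $Q$ yields the result of this section.

**Theorem 2** *There are a rational constant $\gamma>0$ and a polynomial-time map from formulas $F$ to even rational multipliers $Q$ on groups $G_1$, with $|Q|\le1$ and $Q(0)=0$, as follows. If $F$ is satisfiable, some set $A$ has $\langle1_A,Q1_A\rangle\ge\gamma$. Otherwise every set has $\langle1_A,Q1_A\rangle\le0$.*

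## 6 Reaching the Spectral Bound without Sine Waves

Fix $k\in\{2,3\}$, $\omega=e^{2\pi i/k}$ and a constant $\zeta>0$. A *$k$-phase* is a function whose values are powers of $\omega$. We now turn $Q$ into a power spectrum bounded by 1 that, for satisfiable $F$, allows explained variance close to $k-1$.

### 6.1 Concentrating the spectral law

On $G_2=G_1^R$, let $\bar Q(q_1,\dots,q_R)=R^{-1}\sum_iQ(q_i)$, and let $P_1$ be the indicator of $\{\bar Q\ge\gamma\}$. It is even and vanishes at zero.

If $F$ is satisfiable, take $A$ from Theorem 2 and put $z_0=1+(\omega-1)1_A$. Then $\langle z_0,Qz_0\rangle\ge3\gamma$. Under the spectral law of the $k$-phase $z_1=z_0^{\otimes R}$, the variable $\bar Q$ is an average of $R$ independent variables in $[-1,1]$ with mean at least $3\gamma$. By Chebyshev's inequality, $\langle z_1,P_1z_1\rangle\ge1-\zeta/3$ for a large constant $R$.

If $F$ is unsatisfiable, Theorem 2 applied to fibers gives $\langle1_A,\bar Q1_A\rangle\le0$ for every $A\subseteq G_2$. We have $\bar Q(0)=0$, and $\bar Q\ge(1+\gamma)P_1-1$ elsewhere. Hence $P_1$ is $s$-limited with

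$$s=\frac1{1+\gamma}<1 .$$

Note that $s$ does not depend on $\zeta$.

### 6.2 Passing to a cyclic group

Write $G_2=\prod_{i=1}^a\mathbb Z_{n_i}$, and take an integer constant $K\ge3a/\zeta$. Choose distinct primes $L_i\ge\max(7,K^2n_i)$ of polynomial size, and put $G_3=\prod_i\mathbb Z_{L_i}$. Let $\mathcal B$ be the integer box $\prod_i[0,Kn_i)$.

For a function $f$ on $G_3$ and $g\in G_3$, define $f_g$ on $G_2$ by letting $f_g(h)$ be the average of $f(g+t)$ over those $t\in\mathcal B$ that reduce to $h$. Expanding $f$ in characters gives

$$\mathbb E_g\langle f_g,P_1f_g\rangle=\langle f,P_2f\rangle,\qquad P_2(\xi)=\sum_qP_1(q)\,\big|\mathbb E_{t\in\mathcal B}\,\chi_\xi(t)\overline{\chi_q(t)}\big|^2. \tag{9}$$

The characters $\chi_q$ of $G_2$ are orthonormal on $\mathcal B$. Thus $P_2(0)=0$, and $0\le P_2\le1$ by Bessel's inequality. Also $P_2$ is even. If $P_1$ is $s$-limited, so is $P_2$, by (9) and Section 3.2.

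For satisfiable $F$, define a $k$-phase $z_2$ on $G_3$ by evaluating $z_1$ at the representatives in $\prod_i[0,L_i)$. The box $g+\mathcal B$ wraps around for a fraction at most $a/K$ of the points $g$. For all other $g$, the function $(z_2)_g$ is a translate of $z_1$. Hence $\langle z_2,P_2z_2\rangle\ge1-2\zeta/3$.

### 6.3 Removing every single frequency

Take further distinct primes $m_1,\dots,m_J\ge7$, and let $\Lambda=\{0,\pm1\}^J\setminus\{0\}$, a set of frequencies of $\prod_i\mathbb Z_{m_i}$. We first show that, for a large constant $J$, some $k$-phase $z_3$ has spectral mass at least $1-\zeta/3$ on $\Lambda$.

Put $\alpha=J^{-1/3}$ and $\Theta(y)=\alpha\sum_i\cos(2\pi y_i/m_i)$. For a fixed integer $j\ne0$, the spectral law of $e^{ij\Theta}$ has independent coordinates. By Taylor expansion, each coordinate is nonzero with probability $j^2\alpha^2/2+O(\alpha^3)$, and lies outside $\{0,\pm1\}$ with probability $O(\alpha^4)$. These estimates are uniform in the $m_i$. Since $J\alpha^2\to\infty$ and $J\alpha^4\to0$, the mass on $\Lambda$ tends to 1.

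Let $\varrho(t)=\sum_ja_je^{ijt}$ be the power of $\omega$ nearest to $e^{it}$. Then $a_0=0$ and $\sum_j|a_j|^2=1$. Averaged over $\phi$, the spectral law of $\varrho(\Theta+\phi)$ is the mixture of the laws of $e^{ij\Theta}$ with weights $|a_j|^2$. A large $J$ and a suitable $\phi$ therefore give $z_3$.

Now let $H=G_3\times\prod_i\mathbb Z_{m_i}\times\mathbb Z_k$, which is cyclic, and put

$$P(\xi,q',a)=P_2(\xi)\,1_\Lambda(q')\,1_{\{a\ne0\}} .$$

We record four properties of $P$.

First, for $f\ge0$, the squared mean of $f$ along the factor $\mathbb Z_k$ is at least $1/k$ times its mean square. Since $P\le1_{\{a\neq0\}}$, we get $\langle f,Pf\rangle\le(1-1/k)\mathbb Ef^2$.

Second, suppose $P(q)>0$, so that some coordinate $q_i'$ of $q$ is $\pm1$. As $m_i\sin(\pi/m_i)\ge3$, (3) gives $2|\hat1_B(1)|^2\le\frac89b(1-b)$ for subsets of $\mathbb Z_{m_i}$. Apply this to the fibers of a set $A\subseteq H$. The mass of $|\hat1_A|^2$ on $\{q'_i=\pm1\}$ is then at most 8 times its mass on $\{q_i'\notin\{0,\pm1\}\}$, where $P$ vanishes. Hence $P+\frac181_{\{q,-q\}}$ is 1-limited.

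Third, $P\le P_2$, so $P$ is $s$-limited for unsatisfiable $F$.

Fourth, for satisfiable $F$, the $k$-phase $z=z_2z_3\omega^t$, with $t\in\mathbb Z_k$ the last coordinate, has $\langle z,Pz\rangle\ge1-\zeta$. Its level sets $C_j$ have density exactly $1/k$. Thus $1,z,\dots,z^{k-1}$ is an orthonormal basis for the span of their indicators, and $z^2=\bar z$ when $k=3$. Since $P$ is even, $\sum_j\langle1_{C_j},P1_{C_j}\rangle/\mu_j=(k-1)\langle z,Pz\rangle$.

We have proved the following.

**Theorem 3** *There is a constant $s<1$ such that, for $k\in\{2,3\}$ and each fixed $\zeta>0$, one can construct from $F$ in polynomial time a cyclic group $H$ and an even multiplier $0\le P\le1$, with $P(0)=0$ and these properties.*

1. *$\langle f,Pf\rangle\le(1-1/k)\,\mathbb Ef^2$ for all $f\ge0$.*
2. *$P+\frac181_{\{q,-q\}}$ is 1-limited whenever $P(q)>0$.*
3. *If $F$ is unsatisfiable, $P$ is $s$-limited.*
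4. *If $F$ is satisfiable, some partition into $k$ sets has $\sum_j\langle1_{C_j},P1_{C_j}\rangle/\mu_j\ge(k-1)(1-\zeta)$.*

The values of $P$ are explicit trigonometric sums, computable to any inverse-polynomial accuracy.

## 7 Competition with a Sine Wave

We will add a sine wave in a new coordinate. Over each point of $H$, a clustering then divides a circle among the clusters in proportions $b_1,\dots,b_k$. Accordingly, let $(b_1,\dots,b_k)$ be any random probability vector with means $\mu_j>0$, and put

$$I^*=\sum_j\frac{\min\{\operatorname{Var}b_j,\ (1-1/k)\mathbb Eb_j^2\}}{\mu_j},\qquad S^*=\frac{2r_k}{\pi^2}\sum_j\frac{(\mathbb E\sin\pi b_j)^2}{\mu_j}.$$

These will bound the variance explained by $P$ and by the sine wave, respectively. We show that their sum is at most $k-1$, and is close to $k-1$ only when one of them is small.

### 7.1 The $k=2$ case

Put $t=\operatorname{Var}b_1/(\mu_1\mu_2)\in[0,1]$. Then $I^*\le t$ and $\mathbb Eb_1b_2=\mu_1\mu_2(1-t)$. By (3),

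$$S^*\le4\mu_1\mu_2(1-t)^2\le(1-t)^2 .$$

Therefore $I^*+S^*\le1-t(1-t)\le1-\frac12\min(I^*,S^*)$.

### 7.2 The $k=3$ case

Here $2r_3/\pi^2=8/27$. Define $\varphi(b)=\sin(\pi b)/b$ on $[0,\frac12]$ and $\varphi(b)=4(1-b)$ on $[\frac12,1]$. The first piece equals $\pi\int_0^1\cos(\pi bt)\,dt$, and the two pieces have the same value and slope at $\frac12$. So $\varphi$ is concave. By (3), $\sin\pi b\le b\varphi(b)$ on $[0,1]$.

Put $\beta_j=\mathbb Eb_j^2/\mu_j\in[\mu_j,1]$. Jensen's inequality with the weight $b_j/\mu_j$ gives $\mathbb E\sin\pi b_j\le\mu_j\varphi(\beta_j)$. Thus $I^*+S^*\le g_1+g_2+g_3$, where

$$g_j=\min\{\beta_j-\mu_j,\tfrac23\beta_j\}+\tfrac8{27}\mu_j\varphi(\beta_j)^2 .$$

Call $j$ *soft* if $\beta_j\le\frac12$, and *hard* otherwise. We drop the index when treating one cluster.

**Soft clusters.** The function

$$h(b)=\frac{8\sin^2\pi b}{27b}=\frac{8\pi}{27}\int_0^1\sin(2\pi bt)\,dt$$

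is concave on $[0,\frac12]$, and $h(b)\ge b$ there. We use the values

$$h(\tfrac13)=\tfrac23,\qquad h'(\tfrac13)=0.418\ldots,\qquad \max h=0.674\ldots,\qquad h(0.425)=0.659\ldots$$

Let $\mathcal T$ be the tangent line to $h$ at $\frac13$. Then $\mathcal T(0)>0.525$. Since $\beta\le\frac12$,

$$g\le\Big(1-\frac\mu\beta\Big)\beta+\frac\mu\beta\,h(\beta)\le\min\Big\{h(\beta),\ \mathcal T(\mu)-\frac{\beta-\mu}{20}\Big\}. \tag{10}$$

If all three clusters are soft, summing gives $I^*+S^*\le2-I^*/20$.

**Hard clusters.** Put $e=1-\beta<\frac12$. The second term of $g$ is $\frac{128}{27}\mu e^2$, which is at most $\frac{32}{27}e$ because $\mu e\le\beta e\le\frac14$. For fixed $\beta$, the function $g$ is piecewise linear in $\mu$ and is largest at $\mu=\beta/3$ or $\mu=\beta$. Its values there are at most $\frac23-\frac{22}{81}e$ and $\frac{32}{27}e$, respectively. Hence

$$g\le\tfrac23-\tfrac4{27}e. \tag{11}$$

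If all three clusters are hard, summing gives $I^*+S^*\le2-S^*/8$.

**Mixed cases.** We show that $\sum_jg_j\le1.999$ when both kinds occur. Suppose not. Every $g_j$ is at most $0.675$, so every $g_j$ exceeds $0.649$.

If only cluster 1 is soft, then (10) gives $\mu_1>0.28$. Also

$$\mu_1/2\le\mathbb Eb_1(b_2+b_3)\le\mathbb Eb_2(1-b_2)+\mathbb Eb_3(1-b_3)\le e_2+e_3 .$$

By (11), $\sum_jg_j\le0.675+\frac43-\frac4{27}(0.14)<1.99$, a contradiction.

If only cluster 3 is hard, then (11) gives $e_3<0.12$. Consequently $0.649<g_3\le1-e_3-\mu_3+0.07\mu_3$, so $e_3+\mu_3<0.38$. Since $\operatorname{Var}b_3\le2\operatorname{Var}b_1+2\operatorname{Var}b_2$ and $\mu_1,\mu_2\le\frac12$,

$$\mu_3(\beta_3-\mu_3)\le(\beta_1-\mu_1)+(\beta_2-\mu_2).$$

This rearranges to $\beta_1+\beta_2\ge1-\mu_3(e_3+\mu_3)>0.85$. The function $h$ is concave and decreasing beyond $0.425$, so (10) and (11) give $\sum_jg_j\le2h(0.425)+\frac23<1.99$. This is again a contradiction.

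In the mixed cases it follows that $\min(I^*,S^*)\le1$. All cases are therefore covered by one inequality.

**Theorem 4** *For $k\in\{2,3\}$ and every random probability vector with positive means,*

$$I^*+S^*\le k-1-\tfrac1{1000}\min(I^*,S^*).$$

### 7.3 The time series

Let $\theta>0$ be a constant that is small in terms of $\eta$ and $1-s$. Take $H$ and $P$ from Theorem 3 with $\zeta=\theta^2$, and put $r=(1-2\theta)r_k$. Choose an odd prime $m$ of polynomial size, not dividing $|H|$, so large that

$$\frac{r}{m^2\sin^2(\pi/m)}\le(1-\theta)\frac{r_k}{\pi^2}.$$

On the cyclic group $H\times\mathbb Z_m$, prescribe the powers $P_x(q,0)=P(q)$ and $P_x(0,\pm1)=r$, and zero elsewhere. The series $x=\sum\sqrt{P_x}\,\chi$ is real and has this spectrum. The frequency $q_0=(0,1)$ has dominance at least $r$.

Consider any clustering with $V\ge V_{\max}-\theta^2$. By (5),

$$V\ge k-1-5\theta. \tag{12}$$

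It has exactly $k$ clusters, since with fewer (1) would give $V\le(k-2)r_k$. For $g\in H$, let $b_j(g)$ be the density of $C_j$ in $\{g\}\times\mathbb Z_m$. By (1), $V=I+S$, where

$$I=\sum_j\frac{\langle b_j,Pb_j\rangle}{\mu_j},\qquad S=2r\sum_j\frac{|\hat1_{C_j}(q_0)|^2}{\mu_j}.$$

The share of $q_0$ is $S/V$. Property 1 and the bound $\langle b_j,Pb_j\rangle\le\operatorname{Var}b_j$ give $I\le I^*$. Applying (3) over each $g$ gives $S\le(1-\theta)S^*$.

Suppose $F$ is unsatisfiable. Theorem 4 and (12) give $\min(I^*,S^*)\le5000\theta$. Property 3 gives $I\le s(k-1)$, so

$$S^*\ge S\ge(1-s)(k-1)-5\theta>5000\theta .$$

Hence $I\le I^*\le5000\theta$, and the share of $q_0$ is $1-O(\theta)$.

Suppose $F$ is satisfiable. Property 4 and Theorem 4 give

$$k-1-3\theta^2\le V\le I^*+S^*-\theta S^*\le k-1-\theta S^* .$$

So $S\le3\theta$ and $I\ge k-1-O(\theta)$. For $P(q)>0$, apply property 2 to each $b_j$, divide by $\mu_j$, and sum. The contribution of $\pm(q,0)$ to $V$ is then at most $8(k-1-I)=O(\theta)$. Thus every frequency has share $O(\theta)$.

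It remains to make the data integral. For a large constant $K$, compute an integer series $\tilde x$ with $|\tilde x-Kx|\le1$ pointwise. The spectrum of $\tilde x/K$ differs from that of $x$ by $O(1/K)$ at every frequency. Since $\sum_{q\ne0}W(q)\le k-1$, every partial sum in (1) changes by $O(1/K)$, uniformly over clusterings.

For large $K$ and a small constant $\varepsilon$, each $\varepsilon$-optimal clustering of $\tilde x$ therefore satisfies $V\ge V_{\max}-\theta^2$ for $x$. Its shares change by $O(1/K)$, and the dominance of $q_0$ remains at least $r-O(1/K)$. This proves Claim 2 in a stronger form.

**Theorem 5** *Let $k\in\{2,3\}$ and $\eta>0$. There are $\varepsilon>0$ and a polynomial-time algorithm that maps each 3-CNF formula $F$ to an integer time series, with $w=n$, and a frequency $q_0$ of dominance at least $r_k-\eta$, such that:*

- *if $F$ is unsatisfiable, $q_0$ has share at least $1-\eta$ in every $\varepsilon$-optimal clustering;*
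- *if $F$ is satisfiable, every frequency has share at most $\eta$ in every $\varepsilon$-optimal clustering.*

## 8 Concluding Remarks

Theorems 1 and 5 locate the point at which a dominant frequency forces the sinusoid effect. Applying Theorem 5 to any satisfiable formula shows, with no complexity assumption, that $\pi^2/8$ and $4\pi^2/27$ cannot be lowered. In those examples the top eigenvectors of the density matrix are exact sine waves, separated from the rest by a constant gap. Even so, no near-optimal set of centers has an appreciable component at any frequency.

Below the threshold, no refinement of the spectral explanation can be both complete and efficient unless $\mathrm P=\mathrm{NP}$. Since the sinusoidal case corresponds to unsatisfiability, it does not even have short certificates in general, unless $\mathrm{NP}=\mathrm{coNP}$.

Our hard series are worst-case constructions with $w=n$, and they do not contradict the prevalence of sine waves in ordinary data. For $k\ge4$, Theorem 1 still gives a sufficient dominance, but we have not determined the exact threshold.
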